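# A fully polynomial coverage algorithm for the multiple objective shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is presented for shortest path problems with a fixed number of objectives and nonnegative costs in arbitrary digraphs. It computes simple paths which match every nondominated point, from above and from below, up to a factor $1\pm\varepsilon$ in each objective. The running time is polynomial in the input length and in $1/\varepsilon$, with a very large degree depending on the number of objectives. Hence, a representation with coverage error $\delta$ can be computed in time polynomial in the input length and in $L/\delta$, where $L$ bounds the range of the nondominated set. This holds although the box-constrained subproblems used by coverage algorithms are strongly NP-hard for this problem. The representative paths may be dominated, which is unavoidable unless P = NP. As a by-product, the directed disjoint shortest paths problem with positive lengths is solved in polynomial time for every fixed number of paths.

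## 1 Introduction

Let $G=(V,E)$ be a digraph with $n$ vertices, let $t\ne s$ be reachable from $s$, and let every arc $e$ have a cost vector $f(e)\in\mathbb Z^p_{\ge0}$. We study the problem

$$(\text{MOSP})\qquad \min\ f(P)=\sum_{e\in P}f(e)\quad\text{s. t. } P \text{ is an } s\text{–}t \text{ path}.$$

A *path* is always simple, whereas a *walk* may repeat vertices. Inequalities between vectors are componentwise, and distances are measured in $\|\cdot\|_\infty$. The number $p$ is fixed, and the constants in $\mathcal O(\cdot)$ depend on $p$ only.

**Definition 1:**
Let $Y$ be the set of cost vectors of $s$–$t$ paths. A point $y\in Y$ is *nondominated* if no other $y'\in Y$ satisfies $y'\le y$. These points form the set $Y_N$, and their paths are *efficient*. A path is *weakly efficient* if no $s$–$t$ path is strictly better in all objectives. The *ideal point* $y^I$ is the componentwise minimum of $Y$. ◇

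Since $Y_N$ can be exponentially large, it is usually replaced by a small set $Rep\subseteq Y$, which is assessed by the measures of Sayın (2000) and Ruzika (2007).

**Definition 2:**
The *coverage error* of $Rep$ is $\max_{y\in Y_N}\min_{z\in Rep}\|z-y\|$. Its *representation error* is $\max_{z\in Rep}\min_{y\in Y_N}\|z-y\|$. Its *uniformity* is the least distance between two of its points. ◇

Kuhn and Ruzika (2014) extend the Box-Algorithm of Hamacher et al. (2007) to three objectives. Starting from a box with corner point distance $L$, they obtain feasible points with coverage error $\delta$ from $\mathcal O((L/\delta)^{2\log_27})$ subproblems. They point out that these subproblems need *lower* bounds on the objectives, and they ask for an efficient test of whether a box contains a nondominated point. Kirlik and Sayın (2024) guarantee a coverage error for discrete problems with any number of objectives, and Eichfelder and Warnow (2022) compute box enclosures for continuous problems. These methods hand their subproblems to a solver. For MOSP, a subproblem with lower bounds includes the Hamiltonian path problem, so a bound on the number of subproblems gives no polynomial running time.

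Polynomial running times are known for one-sided guarantees. The schemes of Hansen (1980), Warburton (1987) and Papadimitriou and Yannakakis (2000) provide, for each $y\in Y_N$, a path $Q$ with $f(Q)\le(1+\varepsilon)y$. One objective can even be kept exact (Tsaggouris and Zaroliagis, 2009; Herzel et al., 2021), and Bazgan et al. (2023) study further partially exact variants. None of these guarantees bounds the coverage error, because $f(Q)$ may be far below $y$ in some objective. In acyclic digraphs, the usual rounding of costs also gives a two-sided guarantee. In general digraphs it gives only walks.

**Example 3:**
Take two parallel arcs from $s$ to $t$ with costs $(M,2M)$ and $(M+1,M)$, and a cycle through $s$ with cost $(0,M)$. Both arcs are efficient. The second one alone is a one-sided approximation for $\varepsilon\ge1/M$, but it has coverage error $M$. After rounding, the first arc is indistinguishable from the cycle followed by the second arc. Deleting the cycle from this walk destroys the approximation. ◇

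Such nearly free cycles can occur in different objectives, overlap each other, and be nested on many scales. We know of no earlier polynomial algorithm for the coverage problem in this generality.

### Our Contribution

For every fixed $p$, we compute in time polynomial in the input length and $1/\varepsilon$ a set of $s$–$t$ paths containing, for each $y\in Y_N$, a path $Q$ with

$$(1-\varepsilon)\,y\le f(Q)\le(1+\varepsilon)\,y$$

(Theorem 13). For MOSP, this gives the coverage guarantee of the Box-Algorithm in fully polynomial time. It also gives a relaxed box test, which either returns a feasible point near the box or certifies that the box contains no nondominated point. Deciding exactly whether a box contains a feasible point, or a nondominated point, is NP-hard. The degree of our polynomial is far too large for practical use.

The algorithm is a dynamic program over vertex sets that an efficient path enters only a bounded number of times. This idea is familiar from directed tree-width (Johnson et al., 2001), but no width assumption is made here. Efficiency itself supplies the sets, through a version of ball growing (Leighton and Rao, 1999; Seymour, 1995) with vector-valued radii. A plain recursion would accumulate unboundedly many of these sets. The main step is to exchange all old sets for a bounded number of new ones. For this we use a maximal inequality, a subdivision in the spirit of Whitney (see Stein, 1970), and a $k$-d tree (Bentley, 1975).

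Section 2 states the algorithm and Section 3 proves it correct. Section 4 derives the representation, and Section 5 shows what cannot be improved. Two extensions are given in Section 6.

## 2 Initialization and Update Step

In Sections 2 and 3, **all costs are positive integers**. Zero costs are treated in Section 4. Let $0<\varepsilon\le1$, let $W\ge2$ bound the sum of all cost entries, and put

$$N:=2p\lceil\log_2W\rceil+5,\qquad \gamma:=1+\frac{\varepsilon}{4n}.$$

Then $\gamma^n\le1+\varepsilon/2$.

**Definition 4:**
Let $w\in V$ and $b\in\{0,\dots,16n^2N\}^p$. Let $g_1,\dots,g_p$ be powers of two between $2^{-N}/(1536n^2N)$ and $W$. Consider the walks with $\sum_e\lfloor f_k(e)/g_k\rfloor\le b_k$ for all $k$. The set of vertices reachable from $w$ by such a walk is a *basic set*. So are the set of vertices that reach $w$ by such a walk, and the set $\{w\}$. A *$q$-set* is a Boolean combination of at most $q$ basic sets. ◇

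For constant $q$ there are polynomially many $q$-sets. They are computed by searching the digraph whose nodes are pairs of a vertex and a rounded cost vector.

A *linkage* is a family of vertex-disjoint paths, where single vertices count as paths. Its *type* lists, for each path, the first vertex, the last vertex, and the values $\lfloor\log_\gamma f_k\rfloor$, $k=1,\dots,p$ (with $\log_\gamma0=-\infty$). A *key* of a linkage consists of its type and any $q$-set containing all its vertices. The constant $q=q(p)$ is fixed in Section 3.

**Algorithm 1** Coverage algorithm for MOSP

**Input:** An instance with positive integer costs, $0<\varepsilon\le1$
**Output:** A set of $s$–$t$ paths fulfilling Theorem 12

1. Compute all $q$-sets.
2. Store each single vertex $v$ under its key with the set $\{v\}$.
3. **while** two stored, vertex-disjoint linkages can be joined, by adding zero or more arcs, to a linkage that has at most $q$ paths and an unoccupied key **do** store this linkage under that key.
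4. Output all stored linkages that consist of one $s$–$t$ path.

There are polynomially many keys, and each is occupied at most once. Hence the running time is polynomial in the input length and $1/\varepsilon$.

For the analysis, fix a weakly efficient path $P$. A *run* of a set $S\subseteq V(P)$ is a maximal subpath of $P$ with all vertices in $S$. For a subpath $J$, let $U(J)$ be the set of vertices lying on some walk of cost at most $2f(J)$ from the first to the last vertex of $J$. If $J'$ is a subpath of $J$, then $U(J')\subseteq U(J)$.

**Definition 5:**
Let $S\subseteq V(P)\cap X$. The pair $(S,X)$ is *solved* if $S$ is empty or if, at termination, some stored linkage lies in $X$ and consists of one path for each run $J$ of $S$. This path must have the same first and last vertex as $J$ and a cost between $\gamma^{-|S|}f(J)$ and $\gamma^{|S|}f(J)$. ◇

**Proposition 6:**

a) *If $|S|\le1$, then $(S,X)$ is solved.*

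b) *If $(S,X')$ is solved and $U(J)\cap X'\subseteq X$ for every run $J$ of $S$, then $(S,X)$ is solved.*

c) *Let $(S_1,X_1)$ and $(S_2,X_2)$ be solved with $X_1\cap X_2=\emptyset$. If $X_1\cup X_2$ is a $q$-set and $S_1\cup S_2$ has at most $q$ runs, then $(S_1\cup S_2,X_1\cup X_2)$ is solved.*

**Proof:**
Part a) holds by line 2, and b) holds because $\gamma^n\le2$. In c), we may assume that both $S_i$ are nonempty. Join the two linkages by the arcs of $P$ between $S_1$ and $S_2$. The resulting paths match the runs of $S_1\cup S_2$ within a factor $\gamma^{|S_1|+|S_2|-1}$. At termination, the key of this linkage with the set $X_1\cup X_2$ is occupied. The linkage stored there deviates by at most one more factor $\gamma$. □

## 3 Properties of the Subdivision

We show that $(V(P),V)$ is solved. The objects constructed in this section depend on $P$ and are never computed. Weak efficiency is used only in the following form:

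$$\text{if } x \text{ precedes } y \text{ on } P\text{, every } x\text{–}y \text{ walk costs at least } f_k(P[x,y]) \text{ in some objective } k. \tag{1}$$

### 3.1 Chains and Blocks

Fix a center $w\in V(P)$. For $m\in\mathbb R^p$, let $Out(m)$ be the set of vertices reachable from $w$ at cost at most $m$. Let $In(m)$ be the set of vertices that reach $w$ at cost at most $m$.

For a sequence $f(P)\ge m^1\ge\dots\ge m^N\ge0$, put $Out^j:=Out(m^j)$ and $In^j:=In(m^j)$. For an arc $e=(x,y)$ of $P$, put

$$\alpha^j(e):=\max\{\alpha\in[0,1]:x\in Out(m^j-\alpha f(e))\},$$
$$\beta^j(e):=\max\{\beta\in[0,1]:y\in In(m^j-\beta f(e))\},$$

where $\max\emptyset=0$. For $j\le0$, put $Out^j=In^j=V$ and $\alpha^j=\beta^j=1$. Let $H^j$ be the smallest subpath of $P$ containing $V(P)\cap Out^j\cap In^j$. Finally, put

$$\sigma^j:=m^j-m^{j+1},\qquad \ell_j(e):=\sum_k f_k(e)/\sigma^j_k .$$

The next lemma lets each budget decrease in proportion to the cost that leaves the balls.

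**Lemma 7:** *The sequence can be chosen such that $Out^{N-2}=\{w\}$ and, for $1\le j\le N-2$,*

a) $m^j_k\ge2^{-N}/96$ *for all $k$,* $\ \sigma^j\ge m^j/N$, *and* $\sigma^{j+1}\le2\sigma^j$,

b) $m^{j+1}\ge f(H^{j-1})/1152$,

c) $\sum_{e\in H^{j-2}}\big(\alpha^{j-2}-\alpha^{j+2}+\beta^{j-2}-\beta^{j+2}\big)(e)\,\ell_j(e)\le1152\,p$.

**Proof:**
Put $c:=1/72$ and $r:=1-1/N$, so that $r^j\ge1/4$ for $j\le N$. Define

$$M^i:=\sum_{e\in H^i}\big(1+\alpha^i(e)+\beta^i(e)\big)f(e)\ \ (i\le N),\qquad M^i:=0\ \ (i>N),$$

and $u^j:=\sum_{i\in\mathbb Z}2^{-|i-j|}M^i$. The vectors $M^i$ are nonincreasing in $i$, are at most $3f(P)$, and depend monotonically on the sequence. Thus $(m^j)\mapsto(c\,r^ju^j)$ is a monotone self-map of the complete lattice of admissible sequences. By the theorem of Tarski (1955), it has a fixed point $m^j=c\,r^ju^j$.

Let $v^j:=u^j-u^{j+1}=\sum_i2^{-|i-j|}(M^i-M^{i+1})$. Then $0\le v^{j+1}\le2v^j$ and

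$$\sigma^j=c\,r^j\,(v^j+u^{j+1}/N).$$

Together with $M^0=3f(P)$, this gives a). The term $i=j-1$ of $u^{j+1}$ gives b). Furthermore,

$$M^{j-2}-M^{j+2}\le4v^j\le1152\,\sigma^j .$$

Since $H^{j+2}\subseteq H^{j-2}$, dividing the $k$-th component by $\sigma^j_k$ and summing over $k$ gives c).

The first vertex of $H^j$ reaches the last one via $w$ at cost at most $2m^j$. By (1), some $k$ satisfies $f_k(H^j)\le2m^j_k$, and hence $M^j_k\le6m^j_k$. From $u^{j+2}\le u^j/4+3M^j$ we obtain

$$m^{j+2}_k\le(1/4+18c)\,m^j_k=m^j_k/2 .$$

So the product of the components, which is at most $W^p$ for $j=1$, is at least halved every two steps. By the choice of $N$, some component of $m^{N-2}$ is below $1$. All costs are at least $1$, so $Out^{N-2}=\{w\}$. □

A *wall* consists of a function $\varphi:V\to[0,1]$, a threshold $\theta\in(0,1)$, and a positive linear combination $\ell$ of the objectives, such that

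- $\varphi(y)\le\varphi(x)+\ell(e)$ for every arc $e=(x,y)$ of $G$,
- every sublevel set of $\varphi$ is a $1$-set,
- $|\varphi(u)-\theta|\ge1/(8n)$ for all $u\in V$.

Its two *sides* are $\{\varphi<\theta\}$ and $\{\varphi>\theta\}$. We write $\Delta\varphi(e):=|\varphi(y)-\varphi(x)|$, and likewise for other functions.

**Lemma 8:** *There is a constant $K=K(p)$ such that every $w\in V(P)$ has a chain $V=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_{2N-4}=\{w\}$ with the following properties. The differences $Y_i\setminus Y_{i+1}$ are called cells.*

a) *Every $Y_i$ and every cell is an intersection of at most three sides of walls, and $P$ has at most $K$ runs in it.*

b) *For every cell, each of its walls, and $0<\delta\le1$,*
$$\sum_e\big(\min\{\delta,\ell(e)\}+\min\{\delta,\Delta\varphi(e)\}\big)\le K\delta .$$
*The sum is over the arcs of $P$ that have both ends in the cell and an end $x$ with $|\varphi(x)-\theta|\le\delta$.*

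c) *For any weights $\mu\ge0$ on $V(P)$, there is a center $w$ such that each cell of its chain has weight at most $(1-1/K)\,\mu(P)$.*

**Proof:**
Take the sequence of Lemma 7 and fix $1\le j\le N-2$. Let

$$\varphi^0(u):=\min\{\lambda\in[0,1]:u\in Out(m^{j+1}+\lambda\sigma^j)\},$$

with value $1$ if there is no such $\lambda$. Note that $f(e)\le\ell_j(e)\,\sigma^j$.

*Variation.* Let $e=(x,y)$ be an arc of $P$ and let $0<\xi<\varphi^0(y)-\varphi^0(x)$. For $\alpha:=\alpha^{j+1}(e)+\xi/\ell_j(e)$, we have

$$x\in Out\big(m^{j+1}+(\varphi^0(x)+\xi)\sigma^j-\alpha f(e)\big).$$

If $\alpha\ge1$, this would give $\varphi^0(y)\le\varphi^0(x)+\xi$. Hence $\alpha<1$, and then $\alpha\le\alpha^j(e)$. It follows that

$$\varphi^0(y)-\varphi^0(x)\le\big(\alpha^j(e)-\alpha^{j+1}(e)\big)\,\ell_j(e).$$

By Lemma 7 c), the total increase of $\varphi^0$ along $H^{j-1}$ is $\mathcal O(1)$. Since $\varphi^0$ takes values in $[0,1]$, so is its total variation.

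*Length.* Let $E^j$ consist of the arcs $(x,y)$ of $P$ that have both ends in $Out^{j-1}\cap In^{j-1}$ and satisfy $x\notin Out^{j+2}$ or $y\notin In^{j+2}$. In the first case, $\alpha^{j+2}(e)=0$ and $\alpha^{j-2}(e)\ge\min\{1,1/(4\ell_j(e))\}$. This is trivial for $j\le2$ and follows from $\sigma^{j-2}\ge\sigma^j/4$ otherwise. The second case is symmetric. Lemma 7 c) yields

$$\sum_{e\in E^j}\min\{1,\ell_j(e)\}=\mathcal O(1).$$

*Rounding.* Choose powers of two $g_k\in(\sigma^j_k/(16n^2),\ \sigma^j_k/(8n^2)]$. Define $\varphi$ like $\varphi^0$, but with each $f_k(e)$ rounded down to a multiple of $g_k$. Then $\varphi\le\varphi^0\le\varphi+1/(8n)$, so the variation of $\varphi$ along $H^{j-1}$ is still $\mathcal O(1)$. The function $\varphi$ has the first property of a wall with $\ell=\ell_j$. It has the second by Lemma 7 a).

*Threshold.* Define a measure $\nu$ on $\mathbb R$ as follows. Each arc $(x,y)$ of $H^{j-1}$ contributes the Lebesgue measure of the interval between $\varphi(x)$ and $\varphi(y)$. Each arc $e=(x,y)\in E^j$ also contributes atoms of mass $\min\{1,\ell_j(e)\}$ at $\varphi(x)$ and $\varphi(y)$. The total mass is $\mathcal O(1)$.

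By the Hardy–Littlewood maximal inequality, all $\theta$ outside a set of measure at most $6\nu(\mathbb R)/K'$ satisfy

$$\nu([\theta-\delta,\theta+\delta])\le K'\delta\quad\text{for all }\delta>0. \tag{2}$$

Choose a constant $K'$ for which this measure is at most $1/8$. The points closer than $1/(8n)$ to a value of $\varphi$ have measure at most $1/4$. Hence some $\theta\in[1/4,3/4]$ satisfies (2) and completes a wall. Its side $Z_j^+:=\{\varphi<\theta\}$ fulfills $Out^{j+1}\subseteq Z^+_j\subseteq Out^j$. Letting $\delta\to0$ in (2) shows that $\mathcal O(1)$ arcs of $H^{j-1}$ cross this wall.

The same construction for $In$, followed by replacing $\varphi$ and $\theta$ with $1-\varphi$ and $1-\theta$, gives a side $Z^-_j$ with $In^{j+1}\subseteq Z_j^-\subseteq In^j$.

*The chain.* Put $Z_0^\pm:=V$, $Y_{2j}:=Z_j^+\cap Z_j^-$ and $Y_{2j+1}:=Z^+_{j+1}\cap Z^-_j$. The vertices of $P$ in $Y_{2j}$ lie on $H^j$, and the walls with indices $j$ and $j+1$ are crossed $\mathcal O(1)$ times there. This proves a).

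An arc of $P$ inside $Y_{2j}\setminus Y_{2j+1}$ or $Y_{2j+1}\setminus Y_{2j+2}$ belongs to $E^{j+1}$, and also to $E^j$ if $j\ge1$. So the sum in b) is at most $\nu([\theta-2\delta,\theta+2\delta])$, and b) follows from (2).

For c), normalize $\mu(P)=1$. Let $a$ be the first vertex with $\mu(P[s,a])\ge1/3$, and let $b$ be the last vertex with $\mu(P[b,t])\ge1/3$. Then $a$ does not come after $b$, and $\mu(P[a,b])\ge1/3$. By greedily deleting arcs, split $P[a,b]$ into at most $1152p+1$ subpaths of cost at most $f(P[a,b])/1152$ each. Let $I$ be the one of largest weight, and let $w$ be a weighted median of $I$. The initial part of $I$ up to $w$ and its final part from $w$ on, both including $w$, have weight at least $1/(6(1152p+1))$.

Consider the two cells between $Y_{2j}$ and $Y_{2j+2}$. If $H^j$ does not contain $P[a,b]$, both cells miss $P[s,a]$ or $P[b,t]$. Otherwise, Lemma 7 b) gives $m^{j+2}\ge f(I)$. Then the final part of $I$ lies in $Z^+_{j+1}$ and is missed by the first cell. The initial part lies in $Z^-_{j+1}$ and is missed by the second. This proves c). □

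A *block of order $h$* is an intersection of at most $h$ cells, which may come from different chains. It has at most $3h$ walls. For $h\ge1$, the path $P$ has at most $Kh$ runs in it.

A *subdivision of depth $h$* is a partition of $V$ obtained from $\{V\}$ in at most $h$ rounds. In each round, any part may be replaced by its intersections with the cells and the center of a chain, chosen for this part. Every part with more than one vertex is a block of order $h$.

**Lemma 9:**

a) *For weights $\mu$ on $V(P)$ and $0<\rho<\mu(P)$, there is a subdivision of depth $\lceil K\ln(\mu(P)/\rho)\rceil$ in which every part with more than one vertex has weight at most $\rho$.*

b) *Let $S\subseteq X$ have at most $q-K(h+1)$ runs, and let $X$ be a $(q-3h-3)$-set. If $(S\cap Z,X\cap Z)$ is solved for every part $Z$ of a subdivision of depth $h$, then $(S,X)$ is solved.*

**Proof:**
For a), apply Lemma 8 c) to the restriction of $\mu$ to each part. For b), undo the rounds in reverse order. If $Z$ was split by the chain $(Y_i)$, then Proposition 6 c) shows, by downward induction on $i$, that $(S\cap Z\cap Y_i,\ X\cap Z\cap Y_i)$ is solved. □

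### 3.2 Distance to the Walls

Let $D$ be a block of order $h$. For its $i$-th wall $(\varphi_i,\theta_i,\ell^{(i)})$, put $d_i:=\pm(\varphi_i-\theta_i)$, with the signs chosen such that $D=\{u:d_i(u)>0\text{ for all }i\}$. On $D$, define

$$\psi_i:=-\ln d_i\in[0,\ln 8n].$$

Write $\psi$ for the vector of these functions. An arc $e=(x,y)$ of $P$ inside $D$ gets the weight

$$\omega(e):=\sum_i\left(\Delta\psi_i(e)+\min\left\{1,\ \frac{\ell^{(i)}(e)}{\min\{d_i(x),d_i(y)\}}\right\}\right).$$

Such an arc *crosses the level* $z$ of $\psi_i$ if exactly one of its ends has $\psi_i\le z$.

**Lemma 10:** *Let $\lambda\ge1$.*

a) *If a subpath $J$ inside $D$ has $\omega(J)\le1/100$, then $U(J)\subseteq D$, and $|\psi_i(u)-\psi_i(x)|\le3\omega(J)$ for all $u\in U(J)$, $x\in J$ and all $i$.*

b) *The number of arcs of $P$ inside $D$ that cross the level $z$ of $\psi_i$ has integral $\mathcal O(\lambda)$ over any interval of length $\lambda$.*

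c) *The arcs of $P$ inside $D$ whose ends are mapped by $\psi$ into a given box with side lengths at most $\lambda$ have total weight $\mathcal O(h\lambda)$.*

**Proof:**
a) Along $J$, the function $d_i$ is at most $1.02\,d_i(x)$, and no minimum in $\omega$ equals $1$. If $a$ and $b$ are the first and last vertex of $J$, then

$$\varphi_i(b)-2\ell^{(i)}(J)\le\varphi_i(u)\le\varphi_i(a)+2\ell^{(i)}(J).$$

Therefore

$$|d_i(u)-d_i(x)|\le2\ell^{(i)}(J)+\sum_{e\in J}\Delta\varphi_i(e)\le2.04\,\omega(J)\,d_i(x),$$

which implies both claims.

b), c) Consider a range $\delta/2\le d_i\le\delta$. By Lemma 8 b), the variation of $\psi_i$ that falls into this range is at most $2K$. The same bound holds for the sum of the $i$-th minima in $\omega$, taken over the arcs whose smaller value of $d_i$ lies in this range. An interval of $\psi_i$-values of length $\lambda$ is covered by $\mathcal O(\lambda)$ such ranges, and there are at most $3h$ walls. □

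### 3.3 Exchanging the Walls

The next proposition is the core of the proof. A block with up to $3h$ walls is reduced to blocks with only $\mathcal O(\log^2h)$ new walls, so the number of walls does not grow.

**Proposition 11:** *There are constants $h$ and $q$, depending only on $p$, such that $(A,D)$ is solved whenever $D$ is a block of order $h$ and $A$ is a union of runs of $V(P)\cap D$.*

**Proof:**
Put $\eta:=h^{-5}$ and $h':=\lceil10K\ln h\rceil$. No constant in $\mathcal O(\cdot)$ depends on $h$. We choose $h$ so large that $h'(1+Kh')\le h$ and the estimates below hold. By Lemma 9 a), any weights of total $\mathcal O(h^3)$ then admit a subdivision of depth $h'$ whose parts with more than one vertex weigh at most $\eta/100$. We call such a subdivision *fine*.

We use induction on $|A|$, the case $|A|\le1$ being Proposition 6 a). The box $[0,\ln8n]\times\dots\times[0,\ln8n]$, which contains $\psi(D)$, is split recursively by faces.

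**Faces.** A *face* in direction $i$ at position $\tau$ consists of

- a subdivision of depth $h'$,
- a level $z(Z)\in[\tau-\eta,\tau+\eta]$ for each of its parts $Z$,
- a set $F\subseteq A$, called its *fringe*.

A vertex $u\in D\cap Z$ is on the lower side of the face if $\psi_i(u)\le z(Z)$, and on the upper side otherwise.

Every box of the recursion has one face for each of its at most $6h$ facets that was created by a split. Let $X$ be the set of vertices of $D$ on the inner side of all these faces, and let $S:=A\cap X$. Then $\psi(S)$ lies in the box enlarged by $\eta$. We maintain three properties of its faces.

- **(F1)** All but $\mathcal O(h)$ parts of a face have the same level. The face separates the ends of $\mathcal O(h^2)$ arcs of $P$ inside $A$.
- **(F2)** The fringe contains every $x\in S$ with $|\psi_i(x)-\tau|\le2\eta$. It is covered by $\mathcal O(h^3)$ subpaths inside $A$, each of weight $\omega\le\eta$. The fringes of the faces of one box are pairwise disjoint.
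- **(F3)** If a subpath $J$ lies in $F\cap Z$ for a part $Z$, then $U(J)\cap Z$ lies on one side of the face.

By (F1), $S$ has $\mathcal O(h^3)$ runs and $X$ is an $\mathcal O(h^3)$-set. We choose $q=\mathcal O(h^3)$ large enough that Proposition 6 c) and Lemma 9 b) apply to all these pairs $(S,X)$.

For $x\in S$, let $\mu(x)$ be the total weight $\omega$ of the arcs of $P$ that are incident to $x$ and have both ends in $S$. Put $\mu(x):=0$ outside $S$.

**Splitting a box.** Suppose the longest side has direction $i$ and length $\lambda\ge4$. By Lemma 10 c), $\mu(S)=\mathcal O(h\lambda)$. For $\tau$ in the middle half of this side, put

$$F:=\{x\in S:|\psi_i(x)-\tau|\le2\eta\},\qquad F^+:=\{x\in S:|\psi_i(x)-\tau|\le3\eta\}.$$

We can choose $\tau$ such that

1. $\mu(F^+)=\mathcal O(h\eta)$,
2. at least half of the levels in $[\tau-\eta,\tau+\eta]$ are *thin*, meaning that they are crossed by $\mathcal O(1)$ arcs of $P$ inside $D$,
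3. $F$ is disjoint from the fringes of the present faces.

Indeed, by Markov's inequality and Lemma 10 b), each of the first two conditions excludes at most a quarter of the middle half, if the constants are large enough. By (F2), the $\psi_i$-values of each present fringe lie in $\mathcal O(h^3)$ intervals of length $2\eta$. So the third condition excludes a set of measure $\mathcal O(h^4\eta)$, which is less than $1/2$ for large $h$.

To verify (F2), cover $F$ greedily along each run of $S$ by maximal subpaths of weight at most $\eta$ that start in $F$. Between two consecutive starting vertices of one run, $P$ has weight more than $\eta$. Either this stretch stays in $F^+$, or $\psi_i$ changes by more than $\eta$ until it first leaves $F^+$. In both cases, its arcs with tail in $F^+$ weigh more than $\eta$. The number of subpaths is thus at most $\mu(F^+)/\eta$ plus the number of runs of $S$, which is $\mathcal O(h^3)$.

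Take a fine subdivision for the restriction of $\mu$ to $F$. For each part $Z$ and each run $T$ of $F\cap Z$, let $I_T$ be the closed interval of radius $4\omega(T)$ around the $\psi_i$-value of the first vertex of $T$. We have $\omega(T)\le\eta/100$, so Lemma 10 a) gives $\psi_i(U(T))\subseteq I_T$.

These intervals have total length at most $8\mu(F)=\mathcal O(h\eta)$. Hence some thin level $z^*$ lies in only $\mathcal O(h)$ of them. Call a part *exceptional* if one of its intervals contains $z^*$. The intervals of a single part have total length at most $8\eta/100$. So every exceptional part can be given a thin level outside its own intervals. All other parts get the level $z^*$. This ensures (F3).

An arc separated by the new face either enters or leaves an exceptional part, or crosses one of the $\mathcal O(h)$ thin levels in use. Each exceptional part is entered and left $\mathcal O(h')$ times. This proves (F1).

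The face splits the box at $\tau$, and it splits $X$ and $S$ accordingly. In each half it replaces at most one parallel face. That face is at distance at least $1$ and has become redundant. By Proposition 6 c), $(S,X)$ is solved if both halves are.

**Small boxes.** After finitely many splits, all sides are shorter than $4$, so $\mu(S)=\mathcal O(h)$. Assume $S\neq\emptyset$. Add $1$ to the weight of each end vertex of a run of $S$, and take a fine subdivision for these weights.

Let $Z_0$ be a part with more than one vertex. It contains no end vertex of a run of $S$. Therefore $S\cap Z_0$ is a proper subset of $A$ and a union of at most $Kh'$ runs of $V(P)\cap Z_0$. Each such run $J_0$ has $\omega(J_0)\le\eta/100$, so $U(J_0)\subseteq D$ by Lemma 10 a).

Consider a face whose fringe does not contain $J_0$. By (F2), some vertex of $J_0$ has $|\psi_i-\tau|>2\eta$. By Lemma 10 a), all of $U(J_0)$ then lies on the inner side of this face.

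Since the fringes are disjoint, at most $Kh'$ faces have a fringe containing one of the runs $J_0$. Refine $Z_0$ successively by the subdivisions of these faces. Doing so for all $Z_0$ gives a subdivision of depth $h'(1+Kh')\le h$.

Let $Z\subseteq Z_0$ be one of its parts with more than one vertex. Then $Z$ is a block of order $h$, and $S\cap Z$ is a union of runs of $V(P)\cap Z$ with fewer vertices than $A$. By induction, $(S\cap Z,Z)$ is solved.

Every run $J$ of $S\cap Z$ lies in some $J_0$. For the face whose fringe contains $J_0$, if there is one, (F3) applies to $J$. The other faces and the walls of $D$ are respected by $U(J_0)\supseteq U(J)$. Hence $U(J)\cap Z\subseteq X$.

By Proposition 6 b), $(S\cap Z,X\cap Z)$ is solved. For parts with at most one vertex, this holds by Proposition 6 a). By Lemma 9 b), $(S,X)$ is solved.

Going back through the splits, $(A,D)$ is solved. □

**Theorem 12:** *Let $p$ be fixed and let all costs be positive integers. Algorithm 1 runs in time polynomial in the input length and $1/\varepsilon$. For every weakly efficient path $P$, its output contains an $s$–$t$ path $Q$ with*

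$$|f_k(Q)-f_k(P)|\le\frac{\varepsilon}{2}\,f_k(P),\qquad k=1,\dots,p .$$

**Proof:**
The running time was bounded in Section 2. Apply Proposition 11 to $D=V$ and $A=V(P)$, and use $\gamma^n\le1+\varepsilon/2$. □

## 4 Completion Steps

We first admit zero costs.

**Theorem 13:** *Let $p$ be fixed. For every instance of MOSP and $0<\varepsilon\le1$, a set of $s$–$t$ paths can be computed, in time polynomial in the input length and $1/\varepsilon$, which contains for every $y\in Y_N$ a path $Q$ with*

$$(1-\varepsilon)\,y\le f(Q)\le(1+\varepsilon)\,y .$$

**Proof:**
Run Algorithm 1 with the costs $f'_k(e):=Rf_k(e)+1$, where $R:=\lceil4n/\varepsilon\rceil$. Let $P$ be a path of cost $y$ with the fewest arcs. A path that is strictly better than $P$ in all components of $f'$ would have $f$-cost at most $y$, hence equal to $y$, and fewer arcs. So $P$ is weakly efficient for $f'$. The path $Q$ of Theorem 12 satisfies

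$$R\,|f_k(Q)-y_k|\le\frac\varepsilon2(Ry_k+n)+n\le R\left(\frac\varepsilon2y_k+\frac{3\varepsilon}8\right).$$

This gives the claim for $y_k\ge1$. For $y_k=0$, integrality gives $f_k(Q)=0$. □

Now let $L>0$ be a given bound with $\|y-y^I\|\le L$ for all $y\in Y_N$. The corner point distance of any starting box of the Box-Algorithm is such a bound.

**Corollary 14:** *For fixed $p$ and $0<\delta\le L$, a set $Rep\subseteq Y$ with corresponding paths can be computed in time polynomial in the input length and $L/\delta$ such that*

a) *the coverage error is at most $\delta$ and the uniformity exceeds $\delta/2$,*

b) $|Rep|=\mathcal O((L/\delta)^{p-1})$,

c) *no feasible point is better than a point of $Rep$ by more than $\delta/2$ in all objectives.*

**Proof:**
Delete the vertices not reachable from $s$, and let $\pi_k$ be the distance from $s$ in objective $k$. The reduced costs $f_k(x,y)+\pi_k(x)-\pi_k(y)$ are nonnegative and shift $Y$ by $-y^I$. Theorem 13 with these costs and $\varepsilon=\delta/(4L)$ yields a set $R_0\subseteq Y$ with coverage error at most $\delta/4$.

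Discard $z\in R_0$ if $\|z-y^I\|>L+\delta/4$, or if some point of $R_0$ is better than $z$ by more than $\delta/4$ in all objectives. No point within $\delta/4$ of $Y_N$ is discarded. Let $Rep$ be a maximal subset of the remaining points with pairwise distances greater than $\delta/2$. This gives a).

A feasible point violating c) could be taken nondominated. Its representative in $R_0$ would then have caused the discarding, so c) holds.

For b), use a grid of cubes with side $\delta/2$. Each cube contains at most one point of $Rep$. By c), each of the $\mathcal O((L/\delta)^{p-1})$ relevant diagonals of the grid has at most two occupied cubes. □

Inspecting $Rep$ gives the following answer, for MOSP, to a relaxed form of the closing question of Kuhn and Ruzika (2014).

**Corollary 15:** *For fixed $p$, any box $B$ and $0<\delta\le L$, one can, in time polynomial in the input length and $L/\delta$, either find a path whose cost is within $\delta$ of $B$ or correctly conclude that $B\cap Y_N=\emptyset$.*

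## 5 Representation Error

The representative points may be dominated. The next result shows that this is unavoidable, and that the restrictions to $Y_N$ and to fixed $p$ are needed. Part a) uses a variant of the reduction of Serafini (1987).

**Proposition 16:** *The following tasks are NP-hard.*

a) *For $p=2$ and acyclic digraphs, computing a representation whose coverage error and representation error are both at most $L/5$. Deciding whether a box contains a nondominated point is NP-hard as well.*

b) *For $p=2$ and unit costs, deciding whether a box contains a feasible point, or covering all of $Y$ by feasible points with error $1/3$.*

c) *For $p$ part of the input, costs in $\{0,1\}$ and $\delta=1/2$, the task of Corollary 15.*

**Proof:**
a) Let $a_1,\dots,a_m$ be a Partition instance with sum $2T$. Put $m$ pairs of parallel arcs with costs $(a_i,0)$ and $(0,a_i)$ in series. Add two arcs from $s$ to $t$ with costs $(0,T+1)$ and $(T+1,0)$, and let $L=T+1$. If a partition exists, then $(T,T)\in Y_N$. Otherwise $Y_N$ consists of the costs of the two added arcs, both at distance $T$ from $(T,T)$. As $L/5<T/2$, a partition exists exactly if the representation has a point within $L/5$ of $(T,T)$.

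b) The point $(n-1,n-1)$ is feasible exactly if there is a Hamiltonian $s$–$t$ path.

c) Use one objective for each arc, indicating its use, and one objective counting all arcs. Then every $s$–$t$ path is efficient. The box with last coordinate $n-1$ and all other coordinates in $[0,1]$ again encodes the Hamiltonian path problem. □

## 6 Extensions of the Algorithm

### 6.1 Matching Further Attributes

Adding an objective with positive costs preserves weak efficiency. Theorem 12 can therefore match a fixed number of further additive attributes, and it matches polynomially bounded ones exactly. Counting arcs and choosing $\varepsilon=1/n$ gives the following.

**Corollary 17:** *Let $p$ be fixed and all costs positive. If some Hamiltonian $s$–$t$ path is weakly efficient, then a Hamiltonian $s$–$t$ path can be found in polynomial time.*

### 6.2 Several Shortest Paths

For one objective, the argument applies to several paths at once. The resulting problem was posed by Eilam-Tzoreff (1998), who solved it for two paths. Lochet (2021) solved it for any fixed number of paths in undirected graphs, at which time the directed case was open for three or more paths. We record the following by-product without a claim of priority.

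**Theorem 18:** *Let $\kappa$ be fixed. Given a digraph with positive integer lengths and pairs $(s_i,t_i)$, $i=1,\dots,\kappa$, of distinct terminals, one can find in polynomial time vertex-disjoint shortest $s_i$–$t_i$ paths, or decide that none exist.*

**Proof:**
Run Algorithm 1 with $p=1$, but store only linkages consisting of shortest paths. Costs are then determined by the end vertices and are dropped from the types. Accept if a stored linkage joins the prescribed pairs.

If a solution exists, let $P$ be the union of its paths. Subpaths and runs now refer to these paths, and constants may depend on $\kappa$. Proposition 6 holds with exact costs. Section 3.1 needs three changes.

- $H^j$ is the union of the $\kappa$ smallest subpaths, one for each path and possibly empty, that contain $V(P)\cap Out^j\cap In^j$. Each has length at most $2m^j$, so $f(H^j)\le2\kappa m^j$. Lemma 7 thus holds with $c=1/(72\kappa)$, where $96$, $1152$ and the constant $1536$ of Definition 4 are multiplied by $\kappa$.
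- The bounds on the variation and on the number of runs in Lemma 8 gain an additive term $\kappa$.
- The center in Lemma 8 c) is chosen on a path carrying at least $1/\kappa$ of the weight.

The rest of Section 3 uses $P$ only through Lemma 8 and Proposition 6. Hence $(V(P),V)$ is solved. □

## 7 Conclusion and Future Research

For a fixed number of objectives and nonnegative costs, the nondominated set of the shortest path problem can be covered by simple paths in fully polynomial time. The lower bounds in the subproblems of the Box-Algorithm make these subproblems hard, but they do not make coverage hard. An efficient path crosses suitable vertex sets only a bounded number of times, and a bounded number of such sets suffices at every stage.

We made no attempt to optimize $q(p)$, and the smallest possible exponent is open. It would also be interesting to know whether every problem with linear objectives and a one-sided fully polynomial scheme admits a two-sided one.
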